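# Which Unseen Tasks Does a Language-Controlled World Model Determine? Exact Criteria for Generic Deterministic Analytic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a language-controlled world model, each word of an instruction selects the dynamics of one latent block. We ask which unseen instructions are determined by the training tasks when the state is only partially observed. We assume deterministic analytic dynamics, continuous actions, a common rest state, and a sensor with nonzero derivative at that state. Our results hold for almost every choice of dynamics.

For learners whose state dimension is at most the true one, and training sets connected by shared words, we give an exact criterion. A task is determined if and only if it uses known words and respects every functional dependency between two slots of the training set. One scalar sensor suffices, and the latent dimensions play no role. With $m$ slots of $K$ words, where $2\le K\le m\le\binom{K+1}{2}$, the least number of tasks that determines all $K^m$ is $K+1$. We also give exact criteria for arbitrary training sets under two types of sensor. For bounded classes of entire models, training error $\varepsilon$ gives error $O(\varepsilon^{1-\eta})$ on the tasks these criteria cover, for every $\eta>0$ and fixed horizon. The dimension restriction is necessary: with two slots, one spare coordinate leaves every unseen task undetermined.

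## 1 Introduction

An agent trained on *open drawer* and *close window* should have some idea of how to *open window*. Wang and Huang (2025) built a world model, WM3C, around this expectation. Its state is divided into blocks, and each block evolves under a law chosen by one word. They prove that a block of dimension $n_i$ is identifiable from $n_i+1$ sufficiently different words, provided that observations determine the state and transitions have smooth densities.

That theorem does not address unseen tasks, which are the purpose of the model. General theories of extrapolation do address them, and their usual guarantee covers the affine hull of the one-hot encoded training labels (Mahajan et al., 2025; Yi et al., 2026). However, all seven recombined test tasks of Wang and Huang lie outside this hull (Section 3.2). Both lines of work also use ratios of densities, which deterministic dynamics do not have. Partial observation adds another difficulty: a learner can describe each task in its own hidden coordinates, and the modules it learns may then be incompatible.

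This leads to our question: *exactly which new tasks does a training set determine when the state is hidden?*

We study deterministic analytic systems with continuous actions, started from a common rest state and observed through a sensor with nonzero derivative there. For almost every such system, and learners of no larger dimension, we prove the following.

- **Exact criteria.** We find the determined tasks for every connected training set. We also find them for every training set if the sensor has injective derivative, or if it ignores a coordinate of each block (Theorem 1).
- **Identifiability and task complexity.** For connected training sets, we find which blocks can be confused locally (Theorem 2). For $m\ge K$ slots of $K$ words, we find the exact number of tasks needed to determine all others (Corollary 1).
- **Stable transfer.** In bounded classes of entire models, errors transfer with exponent arbitrarily close to one. On the tasks covered, $N$ short episodes per training task give zero-shot plans with suboptimality $O(N^{-1/2+\eta})$ (Theorem 3 and Corollary 2).

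The main tool is a rigidity inequality. It shows that one shared word forces two tasks to use the same coordinates for the entire hidden state. Because our transitions are deterministic, these results complement the stochastic theorem of Wang and Huang and do not contain it.

## 2 World Models with Hidden Language-Controlled Components

We first describe the model and the obstacles to recombination. We then state the identifiability theory and its consequences for learning. Related work and proofs are in the appendix.

### 2.1 Motivation and Intuitions

There are $m\ge2$ slots, each with a finite vocabulary. A *task* $l=(l_1,\dots,l_m)$ has one word per slot. The state is $s=(c_1,\dots,c_m)\in\mathbb R^n$, where block $c_i$ has dimension $n_i\ge1$. Actions lie in $\mathbb R^d$, with $d\ge1$. A *model* $M=(f,g)$ generates observations and rewards by

$$
s_0=0,\qquad c_{i,t}=f_{i,l_i}(s_{t-1},a_{t-1}),\qquad [o_t,r_t]=g(s_t)+\text{noise}. \tag{1}
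$$

The mechanisms $f_{i,w}$ and the sensor $g$ are real analytic. We require $f_{i,w}(0,0)=0$, so the system rests until the agent acts. The noise has mean zero given the actions. Write $f_l=(f_{1,l_1},\dots,f_{m,l_m})$. The *responses* of task $l$ are the functions

$$Y_{l,t}(a_0,\dots,a_{t-1})=g(s_t).$$

As in WM3C, each block may depend on the whole previous state. The task is fixed throughout an episode. A block that ignores language is a slot with one word. A block controlled by several words is a slot whose vocabulary consists of tuples.

A *rival* is any model with the same vocabularies, action space and output space. It has its own positive block sizes, mechanisms and sensor, which we mark with hats.

**Definition 1 (Determined Tasks).** Let $\mathcal T$ be a nonempty set of training tasks. A rival *fits* $\mathcal T$ if it has the same responses as $M$ on $\mathcal T$. The set $\operatorname{Det}(\mathcal T)$ consists of the tasks on which every fitting rival of dimension at most $n$ has the same responses as $M$.

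**Definition 2 (Almost Every Model).** Fix a sensor with $Dg(0)\ne0$, arbitrary mechanisms $f^0$, and $\sigma>0$. To each scalar coordinate of each $f^0_{i,w}$ add

$$\sigma\sum_{|\alpha|\ge1}\xi_\alpha\frac{(s,a)^\alpha}{\alpha!},$$

where all coefficients $\xi_\alpha$, across all coordinates and words, are independent and uniform on $[-1,1]$. A statement holds for *almost every model* if it has probability one for every such $g$, $f^0$ and $\sigma$.

The perturbation may be arbitrarily small. Rivals need not be generic and may depend on it.

Besides unseen words, there are two obstacles to recombination. First, suppose the verb always reveals the object during training. The verb block can then store a mixture of verb and object variables, which fails when the verb meets a new object. Second, groups of tasks that share no words may use different hidden coordinates. The next definition records both obstacles.

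**Definition 3 (Dependency Closure).** For a nonempty set of tasks $\mathcal C$, write $i\to j$ if any two tasks of $\mathcal C$ that agree in slot $i$ also agree in slot $j$. Put $D_i(\mathcal C)=\{j:i\to j\}$ and

$$
\operatorname{cl}(\mathcal C)=\{l^*:\text{ for every } i,\text{ some } l\in\mathcal C\text{ agrees with } l^*\text{ on } D_i(\mathcal C)\}.
$$

Join two training tasks if they agree in some slot. The connected components are the *clusters* of $\mathcal T$, and $\mathcal T$ is *connected* if it has one cluster. Put

$$\operatorname{cl}^-(\mathcal T)=\bigcup_{\text{clusters }\mathcal C}\operatorname{cl}(\mathcal C).$$

### 2.2 Identifiability Theory

**Theorem 1 (Determined Tasks).** For almost every model (1) and every training set,

$$\operatorname{cl}^-(\mathcal T)\subseteq\operatorname{Det}(\mathcal T)\subseteq\operatorname{cl}(\mathcal T).$$

Moreover:

1. If $\mathcal T$ is connected, then $\operatorname{Det}(\mathcal T)=\operatorname{cl}(\mathcal T)$.
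2. If $Dg(0)$ is injective, then $\operatorname{Det}(\mathcal T)=\operatorname{cl}(\mathcal T)$.
3. If every block has a coordinate on which $g$ does not depend, then $\operatorname{Det}(\mathcal T)=\operatorname{cl}^-(\mathcal T)$.

On a connected training set, a single scalar output therefore determines the same tasks as full observation. Connectivity is automatic if some block ignores language. The positive statements use only episodes of length $2n$ with actions in $[-1,1]^d$.

**Theorem 2 (Block-wise Identifiability).** For almost every model (1), suppose that $\mathcal T$ is connected or $Dg(0)$ is injective. Every fitting rival of dimension at most $n$ has dimension $n$. There is an analytic local diffeomorphism $h=(h_1,\dots,h_m)$, fixing the origin, such that near the origin

$$
\hat f_l(h(x),a)=h(f_l(x,a))\quad(l\in\operatorname{cl}(\mathcal T)),\qquad \hat g\circ h=g,
$$

and $h_i$ depends only on the blocks in $D_i(\mathcal T)$. Each of those blocks does enter $h_i$ for some fitting rival. If $D_i(\mathcal T)=\{i\}$ for all $i$, then $\hat n_i=n_i$ and each $h_i$ is a local diffeomorphism of $c_i$.

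Let $S(T,K)$ be the number of partitions of $T$ objects into $K$ nonempty classes.

**Corollary 1 (Number of Tasks).** Suppose every slot has $K$ words, where $2\le K\le m$. For almost every model (1), the smallest training set that determines all $K^m$ tasks has size

$$\min\{T:S(T,K)\ge m\}\le K+\lceil\log_K m\rceil.$$

This size is $K+1$ when $m\le\binom{K+1}{2}$.

The dimension bound in Definition 1 is met by any smallest fitting model. It cannot be relaxed, even by one.

**Proposition 1 (Spare Coordinates).** For almost every model (1), let $1\le q<m$, and suppose that some $q+1$ words of $l^*$ never occur together in $\mathcal T$. Then a rival of dimension $n+q$ fits $\mathcal T$ and has a wrong response on $l^*$.

Against such rivals, at least $K^{q+1}$ tasks are needed in the setting of Corollary 1. With two slots and one spare coordinate, no unseen task is determined. The spare coordinates let the rival store words and pass them between blocks.

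Exchanging the roles of the two models, with $\mathcal T=\{00,01,10\}$, also shows that Theorem 1 is false if "almost every" is replaced by "every".

### 2.3 Learning from Finite Data

Define a rival's training error by

$$
\varepsilon=\max_{l\in\mathcal T}\ \max_{1\le t\le2n}\ \sup_{[-1,1]^{dt}}|\hat Y_{l,t}-Y_{l,t}|.
$$

Call a class of models *bounded* if its mechanisms and sensors extend to entire functions that are uniformly bounded on each complex compact set. Such a class may be infinite-dimensional. Examples include GELU networks of fixed size with bounded weights.

Let $\mathcal G=\operatorname{cl}(\mathcal T)$ if $Dg(0)$ is injective, and $\mathcal G=\operatorname{cl}^-(\mathcal T)$ otherwise. In all three cases of Theorem 1, $\mathcal G=\operatorname{Det}(\mathcal T)$.

**Theorem 3 (Stable Transfer).** For almost every model $M$, the following holds for every bounded class $\mathcal F\ni M$ of models of dimension at most $n$. For each horizon $t$, action bound $H\ge1$ and $\eta\in(0,1)$, there is a constant $C$ such that every rival in $\mathcal F$ satisfies

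$$
\max_{l\in\mathcal G}\ \sup_{[-H,H]^{dt}}|\hat Y_{l,t}-Y_{l,t}|\le C\varepsilon^{1-\eta}.
$$

**Corollary 2 (Zero-Shot Control).** In the setting of Theorem 3, suppose the noise has bounded variance. Collect $N$ independent episodes of length $2n$ per training task, using independent uniform actions in $[-1,1]^d$. There is an estimator $\hat M\in\mathcal F$ whose optimal plans, at horizon $t$ and action bound $H$, satisfy

$$
\mathbb E\max_{l\in\mathcal G}\big(\text{optimal return on }l-\text{return of the plan on }l\big)\le CN^{-1/2+\eta}.
$$

Returns here are sums of mean rewards. The constants depend on $M$, $\mathcal F$, $t$, $H$, $\eta$ and, in the corollary, the noise level.

## 3 Examples

We apply the criteria to two kinds of training set.

### 3.1 Synthetic Designs

Take three slots of two words and $\mathcal T=\{100,010,001\}$. For each slot, two tasks agree there and differ in both other slots. The set is therefore connected and has no dependencies between distinct slots. All eight tasks are determined, although the affine hull contains only the three training tasks.

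With ten slots of ten words, Corollary 1 gives 11 tasks that determine all $10^{10}$, whatever the latent dimension. An affine hull containing all tasks needs $m(K-1)+1=91$.

### 3.2 Robot Manipulation

The Meta-World training split of Wang and Huang has 10 verbs, 14 objects and 17 distinct pairs. It has seven clusters:

| Verbs | Objects |
|---|---|
| pick-place | cover, bin, basketball |
| push, sweep | soccer, puck |
| press | button |
| pull | mug, handle |
| open | dial, faucet, drawer |
| close, lock, unlock | door, window |
| retrieve | plate |

Each of their seven recombined test tasks takes its verb and object from different clusters. For any cluster, the linear function $\mathbf 1[\text{verb in cluster}]-\mathbf 1[\text{object in cluster}]$ of the one-hot label vanishes on the training set. Hence none of the seven is in the affine hull.

Neither slot is a function of the other on this split. For almost every model (1), Theorem 1 gives three conclusions.

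- If $Dg(0)$ is injective, all 140 pairs are determined.
- If both blocks have a coordinate that the sensor ignores, none of the seven test tasks is determined.
- If there is also a third block that ignores language, all 140 are determined for any sensor with $Dg(0)\ne0$.

These conclusions concern the split. The simulator itself has contacts and random resets, which (1) does not model.

## 4 Conclusion

For generic deterministic analytic dynamics started at rest, and learners of minimal dimension, a connected training set determines exactly its dependency closure. Shared words align the hidden coordinates of different tasks, and this alignment is stable.

Several questions remain open. For disconnected training sets and sensors outside cases 2 and 3 of Theorem 1, we have only the two inclusions. Proposition 1 has no matching upper bound. Our constants are not explicit, and we give no efficient algorithm. Stochastic transitions under partial observation are not covered.

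## References

K. Ahuja, J. Hartford and Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*, 2022.

W. W. Armstrong. Dependency structures of data base relationships. *IFIP Congress*, 1974.

G. Bravo-Hermsdorff, D. Watson, J. Yu, J. Zeitler and R. Silva. Intervention generalization: a view from factor graph models. *NeurIPS*, 2023.

D. Hilbert. Mathematical problems. *Bull. Amer. Math. Soc.* 8, 1902.

B. Hunt and V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12, 1999.

B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

P. Lippe et al. BISCUIT: causal representation learning from binary interactions. *UAI*, 2023.

D. Mahajan, M. Pezeshki, C. Arnal, I. Mitliagkas, K. Ahuja and P. Vincent. Compositional risk minimization. *ICML*, 2025.

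S. Schug et al. Discovering modular solutions that generalize compositionally. *ICLR*, 2024.

H. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. *Math. Systems Theory* 10, 1977.

J. von Kügelgen et al. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.

X. Wang and B. Huang. Modeling unseen environments with language-guided composable causal components in reinforcement learning. *ICLR*, 2025. arXiv:2505.08361.

S. Yi, Y. Lu, C. Squires and P. Ravikumar. Concept modulation models: a unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

## A Appendix

### A.1 Related Work

**Compositional Generalization.** Mahajan et al. (2025) prove extrapolation to the affine hull for additive energy models. Related linear criteria appear in Bravo-Hermsdorff et al. (2023) and von Kügelgen et al. (2025). Yi et al. (2026) characterize extrapolation through identities between log-density ratios and derive an affine-hull condition from them. These model classes differ from ours.

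The closest precedent for our hypotheses is Schug et al. (2024). They prove compositional generalization for two-layer networks generated by linear hypernetworks, assuming connected task support and no overparameterization, and give counterexamples when these assumptions fail. We treat nonparametric modules coupled through hidden feedback, and characterize the individual tasks that are determined.

**Causal Representation Learning.** Ahuja et al. (2022) relate identifiability to symmetries of latent mechanisms. Lippe et al. (2023) obtain logarithmic numbers of regimes for stochastic dynamics with binary interactions. Zhang et al. (2026) identify controlled linear Gaussian dynamics. These results assume invertible observations.

**Techniques.** Functional dependencies come from database theory (Armstrong, 1974). Step 1 of A.4 is a quantitative local version of the uniqueness of minimal realizations (Sussmann, 1977). Definition 2 is a form of prevalence (Hunt et al., 1992). Counting Taylor coefficients to exclude functional identities goes back at least to Hilbert (1902), and our use of nets and Borel–Cantelli follows Hunt and Kaloshin (1999). The extra difficulty here is that the same random mechanism occurs on both sides of an identity, at points that can be arbitrarily close. The commutator (4) handles this.

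### A.2 Linearization

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Superscripts index scalar coordinates. We write $e_\nu$ for the unit vectors of the state space and $\mathbf e$ for the first unit vector of the action space. Put

$$A_l=D_sf_l(0,0),\qquad B_l=D_af_l(0,0),\qquad G=Dg(0).$$

Number the outputs so that $\gamma=Dg^1(0)\ne0$.

**Lemma 1.** Almost surely the following hold for every task $l$.

1. $A_l$ is invertible and has no zero entry.
2. $(A_l,B_l\mathbf e)$ is controllable and $(\gamma,A_l)$ is observable.
3. For distinct words $w,w'$ of a slot $j$, corresponding rows of $Df_{j,w}(0,0)$ and $Df_{j,w'}(0,0)$ differ.
4. For every column $\xi\ne0$ and row $(\alpha,\beta)\ne0$, there are arbitrarily small $\tau$ for which replacing $(A_l,B_l)$ by $(A_l+\tau\xi\alpha,\ B_l+\tau\xi\beta)$ changes the transfer function $G(\zeta I-A_l)^{-1}B_l$.

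*Proof.* The linear coefficients have a joint density. Each of the first three statements fails only on the zero set of a nonzero polynomial in them.

For the fourth, put $Z=(\zeta I-A_l)^{-1}$. The derivative of the transfer function at $\tau=0$ is

$$(GZ\xi)(\alpha ZB_l+\beta).$$

The first factor is a nonzero rational function by observability. If the second vanished identically, letting $\zeta\to\infty$ would give $\beta=0$, and controllability would then give $\alpha=0$. So the product is nonzero. ∎

The coefficients of the transfer function at infinity are $GA_l^{t-1}B_l=D_{a_0}Y_{l,t}(0)$. Different transfer functions therefore imply different responses.

### A.3 Proof of the Rigidity Inequality

Fix tasks $l,l'$, a state coordinate $\nu$ in block $j$, and an integer $k\ge1$. Let $\mathcal P_k$ be the polynomials on $\mathbb R^n$ of degree at most $k$, with the Euclidean norm on coefficients. Put $E=\dim\mathcal P_k=\binom{n+k}{n}$. Write $J_s[\phi]\in\mathbb R^E$ for the Taylor coefficients of $\phi$ at $s$ through order $k$.

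Consider a point $s\in\mathbb R^n$, a smooth map $\psi$ into $\mathbb R^n$ defined near $s$, and smooth real functions $u$ near $f_l(s,0)$ and $v$ near $y=f_{l'}(\psi(s),0)$. Set

$$
\Phi(x,\tau)=v\big(f_{l'}(\psi(x),\tau\mathbf e)\big)-u\big(f_l(x,\tau\mathbf e)\big),\qquad
\Phi_r=J_s\big[\partial_\tau^r\Phi(\cdot,0)/r!\big]. \tag{2}
$$

Define the *residual* and the *defect* by

$$
\rho=\max_{1\le r\le k}|\Phi_r|,\qquad
\delta=\begin{cases}|\partial_\nu v(y)|,&l_j\ne l'_j,\\ |\partial_\nu v(y)|\,|\psi(s)-s|,&l_j=l'_j.\end{cases}
$$

For fixed mechanisms, both depend only on a finite vector $\theta$. It lists $s$, the Taylor coefficients of $\psi$ through order $k$, and those of $u$ and $v$ through order $2k$ at their base points. Its dimension is

$$U=n+nE+2\binom{n+2k}{n}\le(2n+2^{n+1})E.$$

Let $\Theta_\Lambda$ be the compact set of $\theta$ whose entries are bounded by $\Lambda$ and for which $|\det D\psi(s)|\ge1/\Lambda$.

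**Lemma 2 (Rigidity).** Let $\eta\in(0,1)$ and $k>3(2n+2^{n+1})/\eta$. Almost surely, for all $l,l',\nu$ and $\Lambda$, there is $C$ such that

$$\delta\le C\rho^{1-\eta}\quad\text{on }\Theta_\Lambda.$$

*Proof.* It suffices to treat fixed $l,l',\nu$ and integer $\Lambda$.

**Step 1: Isolating the randomness.** Write the part of coordinate $\nu$ of $f_{j,l'_j}$ that consists of the monomials $x^\beta(a^1)^r$, with $|\beta|\le k+1$ and $1\le r\le k$, as

$$\sum_{r=1}^k\phi_r(x)(a^1)^r.$$

Condition on all other random coefficients. The polynomials $\phi_1,\dots,\phi_k$ are independent and uniform on full-dimensional boxes in $\mathcal P_{k+1}$.

They do not affect $f_l(\cdot,0)$, $f_{l'}(\cdot,0)$ or $\delta(\theta)$. By the chain rule, each $\Phi_r$ is a smooth function of $(\theta,\phi_1,\dots,\phi_k)$. Hence $\rho$ is Lipschitz on $\Theta_\Lambda$, uniformly in the $\phi_r$.

Expanding (2) in $\tau$ gives the triangular system

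$$
\Phi_r=L\phi_r+(\text{a function of }\theta,\phi_1,\dots,\phi_{r-1}),\qquad
L\phi=J_s\big[b\,(\phi\circ\psi)-\omega\phi\big]. \tag{3}
$$

Here $b(x)=\partial_\nu v(f_{l'}(\psi(x),0))$. Also $\omega(x)=\partial_\nu u(f_l(x,0))$ if $l_j=l'_j$, and $\omega=0$ otherwise. The linear map $L:\mathcal P_{k+1}\to\mathbb R^E$ depends on $\theta$ but not on the $\phi_r$.

**Step 2: Singular values of $L$.** For a smooth function $\chi$, define

$$Q_\chi:\mathcal P_k\to\mathbb R^E,\qquad Q_\chi\phi=J_s[\chi\,(\phi\circ\psi)].$$

The map $\phi\mapsto J_s[\phi\circ\psi]$ is invertible because $D\psi(s)$ is. By compactness, its determinant is bounded away from zero on $\Theta_\Lambda$. Multiplication of Taylor series by $\chi$ is triangular with diagonal $\chi(s)$. Thus

$$|\det Q_\chi|\ge c|\chi(s)|^E.$$

If $l_j\ne l'_j$, take $\chi=b$. Then $Q_\chi$ is the restriction of $L$ to $\mathcal P_k$.

If $l_j=l'_j$, choose a coordinate function $\lambda$ with $|\lambda(\psi(s))-\lambda(s)|\ge|\psi(s)-s|/\sqrt n$, and take $\chi=b\,(\lambda\circ\psi-\lambda)$. With the dot denoting truncated multiplication of Taylor series,

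$$Q_\chi\phi=L(\lambda\phi)-J_s[\lambda]\cdot L\phi, \tag{4}$$

because the terms containing $\omega$ cancel.

In both cases $|\chi(s)|\ge\delta/\sqrt n$, and $Q_\chi$ is a sum of at most two maps $XLX'$ with $X,X'$ uniformly bounded. List singular values in decreasing order. Weyl's inequality $\sigma_{2r-1}(P+P')\le\sigma_r(P)+\sigma_r(P')$ gives $\sigma_{2r-1}(Q_\chi)\le C\sigma_r(L)$. For $p=\lfloor E/2\rfloor\ge E/3$, it follows that

$$
\prod_{r\le p}\sigma_r(L)^2\ge c\prod_{r\le2p}\sigma_r(Q_\chi)\ge c|\det Q_\chi|^{2p/E}\ge c\,\delta^{2p}. \tag{5}
$$

**Step 3: A fixed $\theta$.** Suppose $\delta(\theta)>0$. In a right singular basis of $L$, the condition $|L\phi-z|\le\kappa$ confines the $r$th coordinate of $\phi$ to an interval of length $2\kappa/\sigma_r(L)$, for each $r\le p$. Each of our random polynomials has bounded density and bounded support. By (5), the condition has probability at most $C(\kappa/\delta)^p$, uniformly in $z$. Conditioning successively in (3) gives

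$$\Pr\big(\rho(\theta)\le\kappa\big)\le C\big(\kappa/\delta(\theta)\big)^{pk}. \tag{6}$$

**Step 4: All $\theta$ at once.** For $\kappa\le1$, the compact set $\{\theta\in\Theta_\Lambda:\delta\ge\kappa^{1-\eta}\}$ has a $\kappa$-net consisting of at most $C\kappa^{-U}$ of its own points. If $\rho\le\kappa$ somewhere on this set, then $\rho\le C\kappa$ at a net point. By (6), this event has probability at most

$$C\kappa^{\eta pk-U}.$$

The exponent is positive by the choice of $k$. By Borel–Cantelli, almost surely the implication

$$\rho\le\kappa\ \Longrightarrow\ \delta<\kappa^{1-\eta}$$

holds throughout $\Theta_\Lambda$ for all sufficiently small dyadic $\kappa$. Thus $\delta\le(2\rho)^{1-\eta}$ whenever $\rho$ is small, including when $\rho=0$. For larger $\rho$ the claim follows because $\delta$ is bounded. Fubini's theorem removes the conditioning. ∎

From now on, fix a model for which Lemma 1 holds and Lemma 2 holds for $\eta=1/2,1/3,\dots$. Almost every model has these properties.

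### A.4 Proof of Generalization to Unseen Tasks

We treat two situations together: a single rival with $\varepsilon=0$, and a bounded class of rivals. All rivals have dimension at most $n$. There are finitely many choices of block sizes, so we may fix one. We consider only rivals with $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\in(0,1)$ is decreased finitely many times.

A family of maps indexed by the rival is *tame* if, on a common ball about the origin, its derivatives of each order are uniformly bounded. The rivals' mechanisms and sensors are tame. For tame families, write $F\approx F'$ if there is a common ball on which

$$\sup|F-F'|\le C_\eta\varepsilon^{1-\eta}\qquad\text{for every }\eta\in(0,1).$$

When $\varepsilon=0$, this means equality near the origin. We use three standard facts.

- **Composition.** Tameness and $\approx$ are preserved under composition of tame maps, provided the inner maps fix the origin.
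- **Differentiation.** If $F\approx F'$, the same holds for their derivatives of any order. This follows from the interpolation inequality $\|F\|_{C^r}\le C\|F\|_{C^0}^{1-r/r'}\|F\|_{C^{r'}}^{r/r'}$ on a ball, with $r'$ large.
- **Cancellation.** If $P$ is tame and $|DP(0)x|\ge c|x|$ uniformly, then $P$ is uniformly bi-Lipschitz on a common ball. For $F,F'$ fixing the origin, $P\circ F\approx P\circ F'$ then implies $F\approx F'$. If $P$ also fixes the origin and $DP(0)$ is square, then $P$ has a tame local inverse.

**Step 1: Coordinates for each training task.** Fix $l\in\mathcal T$. Let $R(z)$ be the state reached by the $n$ actions $z^1\mathbf e,\dots,z^n\mathbf e$. With $F=f_l(\cdot,0)$, let

$$O(x)=\big(g^1(x),g^1(F(x)),\dots,g^1(F^{\circ(n-1)}(x))\big).$$

By Lemma 1(2), $DR(0)$ and $DO(0)$ are invertible. Define $\hat R$ and $\hat O$ for the rival in the same way, with the same number $n$ of steps. Responses at times $n,\dots,2n$ give

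$$
\hat O\circ\hat R\approx O\circ R,\qquad \hat g\circ\hat R\approx g\circ R,\qquad
\hat O(\hat f_l(\hat R(z),a))\approx O(f_l(R(z),a)).
$$

Differentiating the first relation shows that $D\hat O(0)D\hat R(0)$ is close to a fixed invertible $n\times n$ matrix. Since $\hat n\le n$, we obtain $\hat n=n$. Both factors are bounded, so both have uniformly bounded inverses.

The map $h^{(l)}=\hat R\circ R^{-1}$ therefore fixes the origin, is tame and has a tame inverse. It satisfies $\hat O\circ h^{(l)}\approx O$, and hence

$$\hat O(\hat f_l(h^{(l)}(x),a))\approx O(f_l(x,a))\approx\hat O(h^{(l)}(f_l(x,a))).$$

Cancelling $\hat O$, and using the relation for $\hat g$, gives

$$\hat f_l(h^{(l)}(x),a)\approx h^{(l)}(f_l(x,a)),\qquad \hat g\circ h^{(l)}\approx g. \tag{7}$$

**Step 2: A shared word aligns two tasks.** Let $l,l'\in\mathcal T$ have $l_i=l'_i$. Put $\psi=(h^{(l')})^{-1}\circ h^{(l)}$. Choose a coordinate in the rival's block $i$, and let $u$ and $v$ be that coordinate of $h^{(l)}$ and $h^{(l')}$.

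The rival uses the same mechanism for block $i$ in both tasks, and $h^{(l)}(x)=h^{(l')}(\psi(x))$. So (7) gives

$$u(f_l(x,a))\approx v(f_{l'}(\psi(x),a)).$$

Thus $\Phi\approx0$ in (2), together with all its derivatives.

On a sufficiently small common ball, $|\det D\psi(s)|$ is bounded below. For each $k$, tameness then places all the vectors $\theta$ in one set $\Theta_\Lambda$. Lemma 2 gives

$$\delta\le C_\eta\varepsilon^{(1-\eta)^2} \tag{8}$$

for every $s$ in this ball, every $\nu$, and arbitrarily small $\eta$.

The derivative of $h^{(l')}$ has a bounded inverse near the origin, so $|\nabla v(y)|\ge c$. For each $s$, choose $\nu$ with $|\partial_\nu v(y)|\ge c/\sqrt n$. Since $|\psi(s)-s|$ is bounded, either form of the defect is at least $c'|\psi(s)-s|$. By (8), $\psi\approx\mathrm{id}$, and therefore

$$h^{(l)}\approx h^{(l')}. \tag{9}$$

The map $s\mapsto y=f_{l'}(\psi(s),0)$ has a tame inverse because $A_{l'}$ is invertible. Applying (8) to the coordinates of a block on which the tasks differ also gives

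$$D_{c_j}h_i^{(l')}\approx0\qquad\text{whenever }l_j\ne l'_j. \tag{10}$$

**Step 3: Common coordinates.** Let $\mathcal C$ be a cluster, and let $h$ be one of the maps $h^{(l)}$ with $l\in\mathcal C$. Applying (9) along paths gives $h^{(l)}\approx h$ for all $l\in\mathcal C$.

If $G$ is injective, the same holds with $\mathcal C=\mathcal T$. Indeed, differentiating $\hat g\circ h^{(l)}\approx g$ gives $|D\hat g(0)x|\ge c|x|$. We can then cancel $\hat g$ in $\hat g\circ h^{(l)}\approx\hat g\circ h^{(l')}$.

In either case, let $j\notin D_i(\mathcal C)$. Two tasks of $\mathcal C$ agree in slot $i$ and differ in slot $j$, so (10) gives $D_{c_j}h_i\approx0$. Let $P_i$ set all blocks outside $D_i(\mathcal C)$ to zero. Integrating along the segment from $P_ix$ to $x$ yields

$$h_i\approx h_i\circ P_i. \tag{11}$$

**Step 4: Recombination.** Let $l^*\in\operatorname{cl}(\mathcal C)$. For each $i$, choose $l\in\mathcal C$ that agrees with $l^*$ on $D_i(\mathcal C)$. Then $l_i=l_i^*$ and $P_if_l=P_if_{l^*}$. By (7) and (11),

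$$\hat f_{i,l_i^*}(h(x),a)\approx h_i(f_l(x,a))\approx h_i(f_{l^*}(x,a)).$$

Stacking the blocks gives

$$\hat f_{l^*}(h(x),a)\approx h(f_{l^*}(x,a)). \tag{12}$$

By induction on $t$, the states under $l^*$ satisfy $\hat s_t\approx h(s_t)$ as functions of the actions. Consequently

$$\hat Y_{l^*,t}\approx Y_{l^*,t}\qquad(l^*\in\mathcal G). \tag{13}$$

**Step 5: Exact fit.** If $\varepsilon=0$, then (13) is an equality near the origin, and analyticity extends it to all actions. Hence $\mathcal G\subseteq\operatorname{Det}(\mathcal T)$. This proves every lower inclusion in Theorem 1.

Equations (7), (11) and (12) give the map $h$ of Theorem 2. If all $D_i(\mathcal T)=\{i\}$, then $Dh(0)$ is block diagonal and invertible. Each of its blocks is therefore square and invertible. The remaining claim of Theorem 2 is proved in A.5.

**Step 6: Approximate fit.** For a bounded class, the scalar coordinates $\Delta$ of $\hat Y_{l^*,t}-Y_{l^*,t}$ are entire and uniformly bounded on complex compact sets. By (13), there is a fixed $r\in(0,1]$ such that

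$$\mu:=\sup_{[-r,r]^{dt}}|\Delta|\le C_\eta\varepsilon^{1-\eta}.$$

Put $V=(2H/r)^{1/\eta}$. By Cauchy's estimates, the Taylor polynomial of $\Delta$ of total degree $D$ approximates it within $CV^{-D}$ on $[-H,H]^{dt}$. Chebyshev's growth inequality, applied on lines through the origin, bounds the supremum of this polynomial on $[-H,H]^{dt}$ by $(2H/r)^D$ times its supremum on $[-r,r]^{dt}$. Thus

$$\sup_{[-H,H]^{dt}}|\Delta|\le V^{\eta D}(\mu+CV^{-D})+CV^{-D}.$$

For $0<\mu<1$, take the least $D$ with $V^{-D}\le\mu$. The right side is then at most $C\mu^{1-\eta}$. The same bound on $\Delta$ holds for $\mu=0$ by analyticity, and for $\mu\ge1$ by boundedness.

Since $\eta$ is arbitrary, Theorem 3 follows for $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$, it follows from boundedness of the responses. ∎

### A.5 Proof of the Converse Statements

We construct fitting rivals that are wrong on a task $l^*$. All constructions preserve analyticity and the rest state. In the first three, the rival's system for $l^*$, written in suitable coordinates, has sensor $g$ and a linearization of the form in Lemma 1(4). Some small $\tau$ therefore gives a wrong response.

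**Case 1: An unseen word.** Suppose $l_i^*$ is unused in $\mathcal T$. Add $\tau a^1e_\nu$ to $f_{i,l_i^*}$, where $\nu$ lies in block $i$. Training responses are unchanged, and Lemma 1(4) applies.

**Case 2: A broken dependency.** Let $\mathcal C=\mathcal T$. Under the hypothesis of Theorem 1(3), we also allow $\mathcal C$ to be a cluster. Suppose every word of $l^*$ is used in $\mathcal C$, but $l^*\notin\operatorname{cl}(\mathcal C)$. Then there are slots $i\ne j$ and a map $\pi$ with

$$l_j=\pi(l_i)\ \text{ on }\mathcal C,\qquad l_j^*\ne\pi(l_i^*).$$

Choose coordinates $\nu$ in block $i$ and $\mu$ in block $j$. If $\mathcal C\neq\mathcal T$, choose $\nu$ to be a coordinate that $g$ ignores. Put $h(x)=x+\tau x^\mu e_\nu$ and $\hat g=g\circ h^{-1}$. For words $w$ used in $\mathcal C$, define

$$
\begin{aligned}
\hat f_{i',w}(h(x),a)&=f_{i',w}(x,a)\qquad(i'\ne i),\\
\hat f_{i,w}(h(x),a)&=f_{i,w}(x,a)+\tau f^\mu_{j,\pi(w)}(x,a)\,e_\nu.
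\end{aligned}
$$

Leave the other mechanisms unchanged.

Every task of $\mathcal C$ is conjugated by $h$, so its responses are unchanged. If there are other training tasks, they use none of the altered words, and $\hat g=g$. The rival therefore fits $\mathcal T$. On $l^*$,

$$
h^{-1}\hat f_{l^*}(h(x),a)=f_{l^*}(x,a)+\tau\big(f^\mu_{j,\pi(l_i^*)}-f^\mu_{j,l_j^*}\big)(x,a)\,e_\nu.
$$

The added term has a nonzero rank-one linearization by Lemma 1(3), so Lemma 1(4) applies.

Cases 1 and 2 with $\mathcal C=\mathcal T$ prove $\operatorname{Det}(\mathcal T)\subseteq\operatorname{cl}(\mathcal T)$. The same rival can be built for every $j\in D_i(\mathcal T)\setminus\{i\}$, and its $h_i$ depends on $c_j$. The map $h$ is locally unique, since $h\circ R=\hat R$. For $j=i$, take the true model as the rival. This completes Theorem 2.

**Case 3: Words from different clusters.** Assume the hypothesis of Theorem 1(3). Suppose all words of $l^*$ are used in training, but not in a single cluster. Choose a cluster $\mathcal C$ for which

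$$I=\{i:l_i^*\text{ is used in }\mathcal C\}$$

is nonempty. It omits some slot. Let $\nu$ be a coordinate that $g$ ignores, in a block outside $I$.

For $|\tau|<1$, define a diagonal map by $h^{-1}(x)=x+\tau x^\nu e_\nu$. For words used in $\mathcal C$, put

$$\hat f_{i,w}(x,a)=h_i\big(f_{i,w}(h^{-1}(x),a)\big).$$

Leave the other mechanisms and the sensor unchanged. Since $g\circ h=g$, this rival fits $\mathcal T$.

For $i\in I$, the map $h_i$ is the identity. Let $P_I$ project onto the blocks in $I$. The rival's linearization on $l^*$ is

$$\big(A_{l^*}+\tau(P_IA_{l^*}e_\nu)e_\nu^\top,\ B_{l^*}\big).$$

By Lemma 1(1), $P_IA_{l^*}e_\nu\ne0$, so Lemma 1(4) applies.

Every task outside $\operatorname{cl}^-(\mathcal T)$ falls under one of these three cases. This completes Theorem 1. ∎

**Proof of Proposition 1.** Let the $q+1$ words occupy slots $i_0,\dots,i_q$. For $r=1,\dots,q$, add a coordinate $z^r$ to block $i_r$. The sensor ignores these coordinates, and they evolve by

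$$
z^1_t=\mathbf 1[l_{i_1}=l^*_{i_1}]\,a^1_{t-1},\qquad
z^r_t=\mathbf 1[l_{i_r}=l^*_{i_r}]\,z^{r-1}_{t-1}\quad(r\ge2).
$$

Add $\mathbf 1[l_{i_0}=l^*_{i_0}]\,z^q_{t-1}e_\nu$ to the update of block $i_0$, where $\nu$ lies in that block. Each block still uses only its own word.

On a training task, at least one indicator is zero, so the term added to block $i_0$ always vanishes. On $l^*$, the transfer function changes by

$$\zeta^{-q}\,G(\zeta I-A_{l^*})^{-1}e_\nu\mathbf e^\top,$$

which is nonzero by observability. ∎

### A.6 Proofs of the Corollaries

**Proof of Corollary 1.** Since $K\ge2$, the closure contains all tasks exactly when every word is used and no relation $i\to j$ holds with $i\ne j$. When every word is used, each slot partitions the $T$ training tasks into $K$ classes. The relation $i\to j$ says that one partition refines another, which for equal numbers of classes means that they coincide. By Theorem 1, determining all tasks therefore requires $S(T,K)\ge m$.

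Conversely, take the least such $T$. Since $m\ge2$, we have $T>K$. For $r=1,\dots,K$, give slot $r$ the partition of $\{1,\dots,T\}$ consisting of $\{r,K+1,\dots,T\}$ and singletons. These partitions are distinct, and together they connect all rows. Give the remaining slots further distinct partitions into $K$ classes, and label the classes by words. By Theorem 1(1), the resulting rows determine every task. The lower bound shows that the rows are distinct.

Finally, $S(T,K)\ge K^{T-K}$ and $S(K+1,K)=\binom{K+1}{2}$. ∎

**Proof of Corollary 2.** For each $l\in\mathcal T$ and $t'\le2n$, expand $Y_{l,t'}$ in orthonormal tensor Legendre polynomials. Keep the terms of degree at most $D=\lceil\log N\rceil$ in each variable, and estimate their coefficients by sample means. Call the result $\tilde Y_{l,t'}$.

The number of basis functions, their suprema, and the sup-norm operator norm of the projection onto their span are all polynomial in $D$. Each coefficient estimate is unbiased and has variance at most $\operatorname{poly}(D)/N$. Since the response is entire, a polynomial of degree $D$ approximates it within $Ce^{-D}$. Hence

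$$\mathbb E\max_{l,t'}\|\tilde Y_{l,t'}-Y_{l,t'}\|_\infty\le N^{-1/2}\operatorname{poly}(\log N).$$

Choose $\hat M\in\mathcal F$ whose training responses minimize the distance to $\tilde Y$ in this norm, up to $1/N$. A countable dense set of response tuples makes this choice measurable. Since $M\in\mathcal F$, the triangle inequality gives

$$\mathbb E\,\varepsilon\le N^{-1/2}\operatorname{poly}(\log N).$$

The dynamics and initial state are deterministic, so an open-loop plan attains the optimal return. A plan that is optimal for $\hat M$ loses at most $2t$ times the largest response error up to time $t$. Theorem 3 and Jensen's inequality bound the expected loss by $C(\mathbb E\,\varepsilon)^{1-\eta}$, which is $O(N^{-1/2+\eta})$. ∎
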